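# Exact Identification Rates in Panel Data with a Continuous Treatment and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how precisely a panel of length $T$ identifies average causal responses when a continuous treatment may react in any way to past outcomes and to unobserved unit effects. The outcome model may be nonlinear and may contain unit-specific slopes and time effects. The answer depends on one integer $m$, the lowest order of a linear differential equation that the one-period likelihood satisfies in the unit effect. Under a nondegeneracy condition, the sharp identified set has width of exact order $T^{-m/2}$ for the last-period response of the treated, and $T^{-1-m/2}$ for its time average. Unit-specific slopes give $m=1$, fixed effects logit and probit give $m=2$, and ordered logit with $J$ categories gives $m=J$. In binary choice, time effects pass the same loss on to population responses. Without time effects, a recursive estimator attains the minimax rate $N^{-1/2}+T^{-1-m/2}$.

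## 1 Introduction

Work on two-way fixed effects (TWFE) methods has raised two separate concerns. Units respond differently to the same treatment, and treatment is often chosen in light of earlier outcomes. Foreign aid, taxes and drug doses have both features. Bonhomme (2025) surveys what is known when they occur together.

Xiao and Wu (2025) give a causal framework for a continuous treatment with such feedback. They assume sequential conditional independence given a unit effect, and they estimate average causal responses by GMM. Their unit effect is additive, so it can be differenced out. They work with population responses and suggest that responses of the treated can be handled similarly. Wu, Sun and Xiao (2026) make the response function nonparametric and keep the additive effects.

Differencing fails if the outcome is discrete or the slopes vary across units. Chamberlain (2022) and Bonhomme, Dano and Graham (2023) show that point identification can then fail too. Lee (2026) and Botosaru, Loh and Muris (2026) characterize and compute identified sets at fixed $T$. Bonhomme, Dano and Graham (2025) characterize the moment conditions that are exactly robust to feedback. These results do not say how long a panel must be for the ambiguity to become negligible.

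The large-$T$ literature suggests that it should vanish very quickly. Under weak dependence, the $1/T$ bias of fixed effects estimators can be removed (Hahn and Kuersteiner, 2011; Fernández-Val and Weidner, 2016). Under stationarity, so can higher-order terms (Dhaene and Jochmans, 2015). Bounds can shrink exponentially with discrete regressors (Chernozhukov et al., 2013), and so can the bias with strictly exogenous regressors (Beyhum et al., 2026). We show that with a continuous treatment and unrestricted feedback there is a polynomial limit, and we find its exponent.

We make two contributions.

First, we give matching upper and lower bounds on the width of the sharp identified set. To our knowledge these are the first exact rates for average causal responses of the treated in these models. The upper bound allows unknown time effects, carryover and lagged outcomes. Its only requirement on the treatment process is a rank condition on observables. The lower bound for the treated holds at every regular data generating process.

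Second, we construct an estimator that reaches the limit when time effects are absent. Root-$N$ estimation of the time-averaged response is then possible if and only if $N=O(T^{m+2})$.

Section 2 sets up the model. Section 3 gives the identification results, and Section 4 gives the estimator and its rate. Section 5 applies the results to common models. Section 6 discusses them and Section 7 concludes. The Appendix verifies the examples and contains all proofs.

## 2 Model setup

### 2.1 Basic framework

We observe $N$ i.i.d. units for $T$ periods and omit the unit index. The vector $W_t$ contains the current treatment $D_t$. It may also contain covariates and finitely many lags of the treatment and of the outcome $Y_t$. Let
$$\mathcal G_t=\sigma(W_1,Y_1,\dots,W_t,Y_t),\qquad \mathcal F_t=\sigma(\mathcal G_{t-1},W_t),$$
with $\mathcal G_t$ trivial for $t\le0$.

There are a unit effect $U\in\mathbb R^q$, nonrandom time effects $V_t\in\mathbb R^q$, and a common parameter $\beta$. Write $\theta_t=(V_t,\beta)$ and identify $U$ with $(U,0)$, so that $U+\theta_t=(U+V_t,\beta)$. Derivatives in $u$ are derivatives in the first $q$ coordinates.

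Given $U$ and the past, the period-$t$ potential outcome at $w$ has density $p(y\mid w,U+\theta_t)$, where $p$ is known. Treatment is independent of this potential outcome given $U$ and the observed past, as in the dynamic sequential conditional independence assumption of Xiao and Wu (2025). Hence
$$Y_t\mid\mathcal F_t,U\ \sim\ p(\cdot\mid W_t,U+\theta_t).\tag{1}$$

We take $U\in\mathcal U$ and $\theta_t\in\Theta=\mathcal V\times\mathcal B$. These sets are compact and convex with nonempty interiors, and $0$ is interior to $\mathcal U$. We normalize $\mathrm EU=0$ and put $\mathcal A=\mathcal U+\Theta$.

A *structure* consists of $\theta_1,\dots,\theta_T$ and a joint law of $U$ and the data that satisfies (1). The law of $U$ is otherwise unrestricted. So is the *assignment rule*, that is, the law of the treatment and covariates given $U$ and the past.

### 2.2 Causal estimands

Let $f(w,a)$ be the derivative of $\int y\,p(y\mid w,a)\,dy$ in the current dose. Let $\widetilde W_t$ be a copy of $W_t$ that is independent of $U$. Define
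$$ACRW_t=\mathrm E f(\widetilde W_t,U+\theta_t),\qquad ACRT_t=\mathrm E f(W_t,U+\theta_t).$$
Let $ACRW^*$ and $ACRT^*$ be their averages over $t=1,\dots,T$.

When $W_t$ contains only treatments, $ACRW_t$ is the population response of Xiao and Wu (2025). The estimand $ACRT_t$ is the effect of marginally raising the dose that each unit actually received. It is the aggregated response of the treated in Callaway, Goodman-Bacon and Sant'Anna (2024), and the usual average partial effect.

The sharp identified set of an estimand is the set of its values over all structures that generate the observed law. We write $\operatorname{wid}(\cdot)$ for its diameter.

### 2.3 Identifying assumptions

Fix a vector of functions $\varphi(y)$. Put $\varphi_t=\varphi(Y_t)$ and $g(w,a)=\int\varphi(y)p(y\mid w,a)\,dy$.

**Assumption 1 (smoothness).** Uniformly in $w$ and $a\in\mathcal A$, each moment of $\varphi$ under $p(\cdot\mid w,a)$ is bounded, as are $f$, $g$ and each of their derivatives in $a$. For some bounded matrix function $B$,
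$$|g(w,a)-g(w,a')|\ge|B(w)(a-a')|.$$

**Assumption 2 (rank).** For some integer $\ell\ge1$ and some $c_0>0$,
$$\mathrm E[B(W_t)^\top B(W_t)\mid\mathcal G_{t-\ell}]\succeq c_0I\quad\text{for all }t.$$

In an index model $g=F(x(w)^\top a)$ with $F'>0$, we can take $B(w)$ proportional to $x(w)^\top$. Assumption 2 then says that the regressors are not collinear given the history $\ell$ periods earlier. It involves only the observed law.

**Assumption 3 (no equation of order below $m$).** The matrix with columns $\partial_u^\kappa g(w,a)$, $1\le|\kappa|<m$, has full column rank. Its smallest singular value is bounded away from zero uniformly in $(w,a)$.

This assumption is vacuous for $m=1$. The next one is used only for lower bounds.

**Assumption 4 (a nondegenerate equation of order $m$).** Here $W_t=D_t\in[0,1]$, and the following hold near a point $a^\circ$.

(i) The density $p$ is smooth in $u$, with fixed support and mean-zero score. The $u$-derivatives of $\log p$ of orders $1,\dots,m+1$ are bounded by a function $\Xi(y)$ with bounded second moment.

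(ii) There are constant-coefficient differential operators $A_1,\dots,A_k$ in $u$, of order at most $m$, and smooth functions $c_j(d,a)$, such that
$$L=\sum_jc_j(d,a)A_j\qquad\text{satisfies}\qquad Lp(y\mid d,a)=0\ \text{ for all }y,d.$$

(iii) At $a^\circ$, the functions $c_1,\dots,c_k,Lf$ of $d$ are linearly independent in $L^2[0,1]$.

Part (iii) uses the richness of a continuous treatment. It excludes, for example, a response that does not depend on the dose.

## 3 Identification of aggregate treatment effects

**Theorem 1.** *Under Assumptions 1–3, for every $A>0$ there are $C<\infty$ and $\rho\in(0,1)$ with the following property. For all large $T$, all $t\le T$ and $CE\in\{ACRT,ACRW\}$,*
$$\operatorname{wid}(CE_t)\le C\rho^{T-t}T^{-m/2}+CT^{-A},\qquad \operatorname{wid}(CE^*)\le CT^{-1-m/2}.$$
*If the model restricts $V_t$ to be constant, then $\operatorname{wid}(ACRW_t)\le CT^{-A}$. The constants depend only on $A$, the model and $(\ell,c_0)$.*

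The proof uses (1) only through the moment bounds and $\mathrm E[\varphi_t\mid\mathcal F_t,U]=g(W_t,U+\theta_t)$. It therefore also covers regression models with unspecified error distributions.

The idea is to compare the posterior moments of $U$ under two structures with the same observed law. Their difference is a martingale. To remain invisible in each new outcome, it must move by an amount comparable to its own size, so it grows geometrically. Assumption 3 limits its size in the last period to $T^{-m/2}$. It must therefore have been geometrically smaller in earlier periods.

For the converse, call a structure *regular* if there is a ball $O\subset\mathcal U$, centered at a point $u^\circ$ with $u^\circ+\theta_T=a^\circ$, on which the following hold. The unit effect has a density $\pi_0(u)$, and each $D_t$ has a density $\pi_t(d\mid\text{past},u)$. The functions $\log\pi_0,\dots,\log\pi_T$ and their $u$-derivatives up to order $m+1$ have a common bound.

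**Theorem 2.** *Let Assumptions 1 and 4 hold and let $S$ be any regular structure. For each $\varepsilon\in(0,1/2]$ there is a structure $S'$ with exactly the same observed law such that*
$$ACRT_T'-ACRT_T\ge c\varepsilon T^{-m/2},\qquad ACRT^{*\prime}-ACRT^*\ge c\varepsilon T^{-1-m/2}.$$
*The two structures differ only in $\pi_T$, and $|\pi_T'/\pi_T-1|\le\varepsilon$. The constant $c>0$ depends only on the model, $a^\circ$, the radius of $O$ and the regularity bound.*

When Assumptions 3 and 4 hold with the same $m$, Theorems 1 and 2 give
$$\operatorname{wid}(ACRT_T)\asymp T^{-m/2},\qquad \operatorname{wid}(ACRT^*)\asymp T^{-1-m/2}$$
at every regular structure satisfying Assumption 2. These orders are the same whether $\beta$ and the time effects are known or unknown.

Population responses escape this limit when there are no time effects. The next theorem shows that a time effect in the intercept brings it back. It also shows that the geometric factor in Theorem 1 has the right form.

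**Theorem 3.** *Consider logit or probit with index $a_0+a_1d$ and unknown time effects. Let $m=2$ if only the intercept is unit-specific, and $m=1$ if both coefficients are. There are $c,\rho_1>0$ and, for each large $T$, an observed law with i.i.d. uniform treatments under which*
$$\operatorname{wid}(ACRW_t)\ge c\rho_1^{T-t}T^{-m/2}\quad\text{for all }t\le T,\qquad \operatorname{wid}(ACRW^*)\ge cT^{-1-m/2}.$$

## 4 Estimation and asymptotic theory

In this section $V_t$ is constant, and we absorb it into $U$. Put $K=m+1$ and $t_0=\lfloor T/2\rfloor$. Let $[\cdot]_K$ denote the Taylor polynomial of degree $K$ in $v$ at $0$. Fix a small $\gamma>0$ and a large $\Lambda$.

Given a value $b$ of the common parameter, we construct an estimate for one unit and one target period $t$.

1. Let $\widehat U$ minimize $\sum_{s\le t_0}|\varphi_s-g(W_s,u,b)|^2$ over the admissible $u$. Let $J_s=\nabla_ug(W_s,\widehat U,b)$.
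2. Start from $R(v)=[f(W_t,\widehat U+v,b)]_K$. Put $s_0=\max(t,t_0+1)$ and $s_1=\min(T,s_0+\lceil\Lambda\log T\rceil)$.
3. For $s=s_0,\dots,s_1-1$, update
$$R(v)\leftarrow R(v)+\gamma\Big[\nabla R(v)^\top J_s^\top\{\varphi_s-g(W_s,\widehat U+v,b)\}\Big]_K.\tag{2}$$
4. Add $G^\top[\varphi_{s_1}-g(W_{s_1},\widehat U+v,b)]_K$ to $R$, where $G$ is the shortest vector that cancels all terms of degrees $1,\dots,m-1$. It exists by Assumption 3. Report $R(0)$.

To estimate $\beta$, use half of the units. Treat all of $(U,\beta)$ as unit-specific, replace $f$ by each coordinate of $\beta$ in turn, take $t=1$, and set $G=0$. Average the reports. Project the average onto the part of $\mathcal B$ within $T^{-1/4}$ of the first unit's step 1 estimate of $\beta$, and call the result $\widehat\beta$.

On the other half, run the procedure with $b=\widehat\beta$. Average the reports and clip at $\pm\sup|f|$ to obtain $\widehat{ACRT}_t$. Its time average is $\widehat{ACRT}{}^*$.

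**Theorem 4.** *Under Assumptions 1–3 and constant $V_t$, one can choose $\gamma$ and $\Lambda$ so that, for $N\ge2$ and large $T$,*
$$\|\widehat{ACRT}_T-ACRT_T\|_2\le C(N^{-1/2}+T^{-m/2}),$$
$$\|\widehat{ACRT}{}^*-ACRT^*\|_2\le C(N^{-1/2}+T^{-1-m/2}),$$
*uniformly over structures. Suppose also that Assumption 4 holds with $a^\circ$ interior to $\Theta$, and that $\int_0^1B^\top B\,dd\succeq2c_0I$. Then both rates are minimax over this class of structures.*

## 5 Applications to common models

Appendix A verifies the assumptions for the models below. The first row is the quadratic specification of Xiao and Wu (2025) with unit-specific coefficients. The last column refers to $ACRT^*$ without time effects.

| Outcome model | Unit-specific terms | $m$ | Width for $ACRT_T$ | Width for $ACRT^*$ | Root-$N$ if and only if |
|---|---|---|---|---|---|
| Normal, quadratic in dose | all three coefficients | 1 | $T^{-1/2}$ | $T^{-3/2}$ | $N=O(T^3)$ |
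| Logit, probit, Poisson | intercept and slope | 1 | $T^{-1/2}$ | $T^{-3/2}$ | $N=O(T^3)$ |
| Logit, probit | intercept | 2 | $T^{-1}$ | $T^{-2}$ | $N=O(T^4)$ |
| Ordered logit, $J$ categories | intercept | $J$ | $T^{-J/2}$ | $T^{-1-J/2}$ | $N=O(T^{J+2})$ |

When $m=1$, an infinite cross-section determines the current response of the treated only at the rate at which one time series estimates one unit's coefficients.

## 6 Discussions

First, feedback reverses a familiar ordering. Under parallel trends, effects on the treated need weaker assumptions than population effects. Here, without time effects, the population response is identified faster than any power of $T$, while the response of the treated is not. Theorem 1 suggests a remedy. Dropping a sufficiently large multiple of $\log T$ final periods from the average reduces its width to $O(T^{-A})$.

Second, the lower bounds apply to every bias correction, because the competing structures have identical observed laws. They do not conflict with higher-order jackknife results. Those results impose stationarity, and the alternative in Theorem 2 changes the assignment rule in one period. Any improvement on our rates must come from further restrictions of this kind.

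Third, several of our tools have precedents. Theorem 2 is a quantitative counterpart of the nonidentification arguments of Chamberlain (2022), Lee (2026) and Bonhomme, Dano and Graham (2023, 2025). The last of these shows that robustness to feedback requires conditional moments not to depend on the next treatment. The degree-one part of (2) is the online decorrelation of Deshpande et al. (2018). Step 4 is related to the higher-order orthogonalization of Bonhomme, Jochmans and Weidner (2024). The new elements are the growth inequality (6) and the link between the order of a differential equation and the identification rate.

## 7 Conclusion

With unrestricted feedback, later outcomes reveal how earlier treatments were selected. The final periods have few later outcomes, and the ambiguity that remains is set by the differential order of the likelihood. This gives the exponents $m/2$ and $1+m/2$.

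Some questions remain open. Our lower bounds are stated for static outcome models, and we have not found sharp constants. Unknown time effects are covered by the identification results but not by the estimator.

## Appendix A. Examples of outcome specifications

Take $\varphi(y)=y$, except for ordered logit, where $\varphi$ lists the indicators $1\{y\ge j\}$. Each component of $g$ is then a smooth function of a linear index, with positive derivative. Assumption 1 follows by compactness. Assumption 2 holds if the treatment density given the observed past is bounded below. Write $\partial_j=\partial/\partial a_j$.

**Quadratic model.** Let $Y$ be normal with mean $a_0+a_1d+a_2d^2$ and known variance, so $f=a_1+2a_2d$. The operator $L=\partial_2-d^2\partial_0$ annihilates $p$, and $Lf=2d$. The functions $1,d^2,2d$ are independent, so $m=1$.

**Unit-specific slope.** Let $p$ depend on $\eta=a_0+a_1d$, with mean $F(\eta)$, so $f=a_1F'(\eta)$. The operator $L=\partial_1-d\partial_0$ annihilates $p$, and $Lf=F'(\eta)$. For logit, probit and Poisson with $a_1^\circ\ne0$, this is not affine in $d$. Thus $m=1$.

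**Probit.** Let $\eta=a_0+\beta d$ with $\beta\neq0$. Assumption 3 holds for $m=2$ because $\Phi'>0$. The operator $L=\partial_0^2+\eta\partial_0$ annihilates $1$ and $\Phi(\eta)$. Also $Lf=-\beta\Phi'(\eta)$, which is not affine in $\eta$.

**Ordered logit, including logit.** Let $Y\in\{0,\dots,J-1\}$ and
$$P(Y\ge j)=\frac z{z+\gamma_j},\qquad z=e^{a_0+\beta d},\qquad\beta\ne0,\qquad 1=\gamma_1<\dots<\gamma_{J-1}.$$
The remaining thresholds $\log\gamma_j$ may be unknown common parameters. Put $Q(z)=\prod_j(z+\gamma_j)$. The cell probabilities span exactly the functions $P(z)/Q(z)$ with $P$ a polynomial of degree below $J$. No nonzero such function has a zero of order $J$. This gives Assumption 3 with $m=J$.

The operator $LH=z^J(d/dz)^J(QH)$ annihilates the cell probabilities. Since $z^J(d/dz)^J=\partial_0(\partial_0-1)\cdots(\partial_0-J+1)$, it has the form $\sum_{j=0}^{J-1}z^jA_j$ with constant-coefficient $A_j$. Finally,
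$$f=\beta\sum_j\frac{\gamma_jz}{(z+\gamma_j)^2}.$$
Hence $Qf$, and therefore $Lf$, has a pole at each $-\gamma_j$. So $Lf$ is not a polynomial in $z$ on any interval, which proves Assumption 4(iii).

## Appendix B. Proofs

Write $h=T^{-1/2}$, $t_0=\lfloor T/2\rfloor$ and $\|\cdot\|=\|\cdot\|_2$. Constants in $\lesssim$ do not depend on $N$, $T$ or $t$. Assumption 2 and Jensen's inequality give, for $r\ge2$,
$$\|B(W_t)v\|_r\gtrsim\|v\|_r\quad\text{whenever }v\text{ is }\mathcal G_{t-\ell}\text{-measurable}.\tag{3}$$
Differentiating the inequality in Assumption 1 gives $|\nabla_ag(w,a)v|\ge|B(w)v|$.

### B.1 A preliminary estimate

**Lemma 1.** *Let $\tilde\theta_t\in\Theta$ be nonrandom with $|\tilde\theta_t-\theta_t|\le\delta$, and put $g_t(v)=g(W_t,v+\tilde\theta_t)$. Let $\widehat U$ minimize $\sum_{t\le t_0}|\varphi_t-g_t(v)|^2$ over $\mathcal U$. Then $\|\widehat U-U\|_r\lesssim h+\delta$ for every fixed $r$.*

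*Proof.* Let $\epsilon_t=\varphi_t-g(W_t,U+\theta_t)$. Comparing the criterion at $\widehat U$ and at $U$ gives
$$\sum_{t\le t_0}|B(W_t)(\widehat U-U)|^2\le2|\widehat U-U|\Big\{\sup_v\Big|\sum_{t\le t_0}\nabla g_t(v)^\top\epsilon_t\Big|+CT\delta\Big\}.$$
Apply Azuma's inequality to the entries of $B(W_t)^\top B(W_t)$ along every $\ell$-th period. Outside an event of probability $Ce^{-cT}$, the left side is at least $cT|\widehat U-U|^2$.

For fixed $v$, the sum on the right and its gradient are martingales in the filtration enlarged by $U$. By Burkholder's inequality their $L^r$ norms are $O(\sqrt T)$. The Sobolev embedding of $W^{1,r}$ in $L^\infty$, for $r>q$, gives the same order for the supremum. Boundedness of $\mathcal U$ handles the exceptional event. Q.E.D.

The lemma does not use $\mathrm EU=0$. It therefore applies after a constant $V$, or $(V,\beta)$, is absorbed into $U$.

### B.2 Proof of Theorem 1

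Let $S$ and $S'$ have the same observed law. Draw the data, and then draw $U$ and $U'$ from their conditional laws under $S$ and $S'$. Put $e_t=\theta_t'-\theta_t$ and $t_1=t_0+\ell$. Fix an integer $K\ge\max(m+1,2A)$.

**Step 1: localization.** Let $\widehat U$ and $\widehat U'$ be the estimates of Lemma 1 computed with $\theta_t$ and $\theta_t'$. Both $g(W_t,U+\theta_t)$ and $g(W_t,U'+\theta_t')$ have conditional mean $\mathrm E[\varphi_t\mid\mathcal F_t]$ given $\mathcal F_t$. So, for $t\ge t_1$,
$$\|g(W_t,\widehat U+\theta_t)-g(W_t,\widehat U'+\theta_t')\|_r\lesssim h.$$
By (3), $\|\widehat U'-\widehat U+e_t\|_r\lesssim h$, and hence $\|U'-U+e_t\|_r\lesssim h$. Taking means gives $|e_t|\lesssim h$. Define
$$u=U-\widehat U,\qquad u'=U'-\widehat U,\qquad\xi=|u|+|u'|.$$
Then $\xi$ is bounded and $\|\xi\|_r\lesssim h$ for every $r$.

**Step 2: an identity for posterior moments.** Let $Z^\kappa=u'^\kappa-u^\kappa$, so $Z^0=0$. Let $Z$ collect the coordinates with $1\le|\kappa|\le K$, and put
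$$M_t=\mathrm E[Z\mid\mathcal G_t],\qquad\widetilde M_t=\mathrm E[Z\mid\mathcal F_t].$$
Their degree-one parts $M_t^{(1)}$ and $\widetilde M_t^{(1)}$ have mean $\mathrm E(U'-U)=0$.

For $t\ge t_1$, evaluate $g$ and its derivatives at $(W_t,\widehat U+\theta_t)$ and set
$$\psi_t=\varphi_t-g,\qquad b_t^\lambda=\partial_u^\lambda g/\lambda!,\qquad J_t=\nabla_ag.$$
Compute $\mathrm E[\psi_tu^\kappa\mid\mathcal F_t]$ by conditioning on $U$, and $\mathrm E[\psi_tu'^\kappa\mid\mathcal F_t]$ by conditioning on $U'$. Taylor expansion gives, for $0\le|\kappa|<K$,
$$\mathrm E[\psi_tZ^\kappa\mid\mathcal F_t]=\sum_{1\le|\lambda|\le K-|\kappa|}b_t^\lambda\widetilde M_t^{\kappa+\lambda}+1\{\kappa=0\}J_te_t+r_t^\kappa,\tag{4}$$
where $\|r_t^\kappa\|\lesssim h|e_t|+h^{K+1}$. Here we used
$$u'^\kappa\{g(W_t,U'+\theta_t')-g(W_t,U'+\theta_t)\}=1\{\kappa=0\}J_te_t+O\big(|e_t|(\xi+|e_t|)\big).$$

**Step 3: geometric growth.** Put $I_t=\|M_t-M_{t-\ell}\|$ and $x_t=\|M_{t-\ell}\|+|e_t|$. Since $\psi_t$ is $\mathcal G_t$-measurable, the left side of (4) equals
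$$\mathrm E[\psi_t(M_t^\kappa-M_{t-\ell}^\kappa)\mid\mathcal F_t]+M_{t-\ell}^\kappa\,\mathrm E[\psi_t\mid\mathcal F_t].$$
The first term has norm $O(I_t)$ by conditional Cauchy–Schwarz. For the second, use $|\mathrm E[\psi_t\mid\mathcal F_t]|\lesssim\mathrm E[\xi\mid\mathcal F_t]$ and split on $\{\xi\le h^{1/2}\}$. Its norm is $O(h^{1/2}x_t+h^{K+1})$. Since $\|\widetilde M_t-M_{t-\ell}\|\le I_t$, we obtain
$$\Big\|\sum_\lambda b_t^\lambda M_{t-\ell}^{\kappa+\lambda}+1\{\kappa=0\}J_te_t\Big\|\lesssim y_t:=I_t+h^{1/2}x_t+h^{K+1}.\tag{5}$$

Let $1_j$ be the $j$-th unit multi-index. The terms with $|\lambda|=1$, together with the term in $e_t$, equal $J_tv^\kappa$, where
$$v^\kappa=(M_{t-\ell}^{\kappa+1_j})_{j\le q}+1\{\kappa=0\}e_t.$$
This vector is $\mathcal G_{t-\ell}$-measurable, so $\|J_tv^\kappa\|\gtrsim\|v^\kappa\|$ by (3). The remaining terms in (5) have bounded coefficients and involve only degrees above $|\kappa|+1$.

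Downward induction from $|\kappa|=K-1$ therefore gives $\|v^\kappa\|\lesssim y_t$ for every $\kappa$. For $\kappa=0$, the zero mean gives $\|v^0\|^2=\|M_{t-\ell}^{(1)}\|^2+|e_t|^2$. Thus $x_t\lesssim y_t$. For large $T$ we can absorb $h^{1/2}x_t$ into the left side. Orthogonality of martingale increments then yields
$$\|M_{t-\ell}\|^2+|e_t|^2\le C\big(\|M_t\|^2-\|M_{t-\ell}\|^2+h^{2K+2}\big).\tag{6}$$
In particular, $\|M_{t-\ell}\|^2\le\frac C{1+C}\|M_t\|^2+h^{2K+2}$. Since $\|M_t\|$ is nondecreasing, there is $\rho<1$ such that
$$\|M_t\|+|e_t|\lesssim\rho^{s-t}\|M_s\|+h^{K+1}\qquad(t_1\le t\le s\le T).\tag{7}$$
Taking $t=t_1$ and $s=T$ gives
$$\|M_{t_1}\|+|e_{t_1}|\lesssim h^{K+1},\qquad\text{and so}\qquad|\beta'-\beta|\lesssim h^{K+1}.\tag{8}$$

**Step 4: the last period.** We claim that $\|\widetilde M_T\|+|e_T|\lesssim h^m$. For $m=1$ this is Step 1.

For $m\ge2$, take $\kappa=0$ and $t=T$ in (4). The left side is zero, and the moments of degree at least $m$ have norm $O(h^m)$. Assumption 3 and (8) give
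$$\|\widetilde M_T^{(1)}+V_T'-V_T\|+\sum_{2\le|\lambda|<m}\|\widetilde M_T^\lambda\|\lesssim h^m+h|e_T|.$$
The claim follows because $\widetilde M_T^{(1)}$ has mean zero.

Now use (7) with $s=T-1$, together with $\|M_{T-1}\|\le\|\widetilde M_T\|$ and $\|\widetilde M_t\|\le\|M_t\|$. This gives
$$\|\widetilde M_t\|+|e_t|\lesssim\rho^{T-t}h^m+h^{K+1}\qquad(t_1\le t\le T).\tag{9}$$

**Step 5: early periods and the estimands.** Let $s\ge t_1$. Let $H$ be an $\mathcal F_s$-measurable random function whose derivatives up to order $K+1$ are bounded by a random variable $X$. Expansion at $\widehat U$ gives
$$|\mathrm E[H(U')-H(U)]|\lesssim\|X\|\,(\|\widetilde M_s\|+h^{K+1}).\tag{10}$$

For $t<t_1$, put $k(v)=g(W_t,v+\theta_t')-g(W_t,v+\theta_t)$ and
$$H(v)=k(v)^\top\{\varphi_t-g(W_t,v+\theta_t')\}.$$
Then $\mathrm EH(U')=0$ and $\mathrm EH(U)=-\mathrm E|k(U)|^2\le-c_0|e_t|^2$. We may take $\|X\|\lesssim|e_t|$. So (8) and (10), with $s=t_1$, give $|e_t|\lesssim h^{K+1}$.

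Finally, replacing $\theta_t'$ by $\theta_t$ changes either estimand by $O(|e_t|)$. For $ACRT_t$, apply (10) to $H=f(W_t,\cdot+\theta_t)$ with $s=\max(t,t_1)$. For $ACRW_t$, apply it to the nonrandom function $H=\mathrm Ef(W_t,\cdot+\theta_t)$ with $s=t_1$. With (9), this proves the first bound. Averaging over $t$ proves the second, since $h^{K+1}\le h^{m+2}$. If $V_t$ is constant, then $e_t=e_{t_1}$, and (8) gives the last claim. Q.E.D.

### B.3 Proof of Theorem 2

Write all functions of $a=u+\theta_T$ as functions of $u$. Shrink $O$ so that the Gram matrix of $c_1,\dots,c_k,Lf$ in $L^2[0,1]$ is uniformly invertible on it. The dual basis provides $\omega(d,u)$, with bounded $u$-derivatives, such that
$$\int\omega c_j\,dd=0\quad(j\le k),\qquad\int\omega\,Lf\,dd=1\qquad(u\in O).$$

Let $x$ be the history through $T-1$ and let $r(u,x)$ be the joint density on $O$. Fix a nonzero smooth $\zeta\ge0$ with compact support in $O$. Fix a smooth compactly supported $\chi\ge0$ that equals one on the unit ball. Define
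$$\tilde r(u,x)=\zeta(u)\,1\Big\{\sum_{t<T}\Xi(Y_t)\le C_1T\Big\}\,\chi\Big(\frac{\nabla_u\log r}{C_1\sqrt T}\Big)\,r(u,x).$$
Given $U=u$, the score $\nabla_u\log r$ is a bounded term plus a martingale with variance $O(T)$. For large $C_1$, the Markov and Chebyshev inequalities give $\iint\tilde r\ge c$.

On the support of $\tilde r$, the first derivatives of $\log r$ are $O(\sqrt T)$, and those of orders $2,\dots,m+1$ are $O(T)$. The indicator does not depend on $u$. The chain and product rules therefore give
$$|\partial_u^\kappa\tilde r|\lesssim T^{|\kappa|/2}r\qquad(|\kappa|\le m).$$

Let $A_j^*$ be the formal adjoint of $A_j$, and set
$$n(u,x,d)=\sum_jA_j^*(\omega c_j\tilde r),\qquad\pi_T'=\pi_T+c_1'\varepsilon h^m\,n/r,$$
with $\pi_T'=\pi_T$ outside $O$. We have $|n|\lesssim h^{-m}r$ and $\int n\,dd=0$. For a small constant $c_1'>0$, $\pi_T'$ is a density and $|\pi_T'/\pi_T-1|\le\varepsilon$.

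The change in the observed density is proportional to
$$\int n\,p(y\mid d,u)\,du=\int\tilde r\,\omega\,Lp(y\mid d,u)\,du=0.$$
The change in $ACRT_T$ is
$$c_1'\varepsilon h^m\iiint nf=c_1'\varepsilon h^m\iiint\tilde r\,\omega\,Lf=c_1'\varepsilon h^m\iint\tilde r\ge c\varepsilon h^m.$$
The law of $(U,x)$ is unchanged, and so are all earlier responses. Q.E.D.

### B.4 Proof of Theorem 3

Let $F$ be the link. Choose an interior $\theta^\circ$ with $F'(\theta_0^\circ+\theta_1^\circ)\ne F'(\theta_0^\circ)$. In the structure $S$, let $\theta_s=\theta^\circ$ for all $s$, and let each treatment be uniform and independent of $U$ and the past. Let $U$ have density proportional to $\exp(-\Gamma T|u|^2/2)$ on a small fixed ball about zero.

Let $\nu_s$ be the posterior density of $U$ given $\mathcal G_{s-1}$. For every history, the log likelihood has gradient and Hessian $O(T)$. For a large constant $\Gamma$, the mode of $\nu_s$ therefore lies in the inner half of the ball, and $-\nabla^2\log\nu_s\asymp TI$. Hence $\nu_s\gtrsim h^{-q}$ within distance $h$ of the mode. Let $\chi$ be a smooth probability density supported there, with $|\partial^\kappa\chi|\lesssim h^{-q-|\kappa|}$.

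Fix $t$. The structure $S'$ keeps the law of $U$ and the assignments before $t$, and adds $\delta$ to the intercept in period $t$ only. We construct its assignments for $s\ge t$ by induction. Let $\|\Delta\|_*$ be the supremum of $|\int\Delta H|$ over $H$ with $C^m$ norm at most one.

The induction hypothesis is that the observed laws agree through $s-1$, and that the posterior under $S'$ is $\nu_s+\Delta_s$ with
$$\|\Delta_s\|_*\le\epsilon_s,\qquad|\Delta_s|\le\epsilon_sh^{-m}\nu_s,\qquad\epsilon_s=C_0^{s-t}\delta.\tag{11}$$
It holds at $s=t$ with $\Delta_t=0$. We take $\delta=c\,C_0^{-(T-t)}h^m$ with $c$ small.

Let $G(d,u)$ and $\bar G(d,u)$ be the period-$s$ success probabilities under $S$ and $S'$. Define
$$k(d)=\frac{\int\{(\nu_s+\Delta_s)\bar G-\nu_sG\}\,du}{\int\chi\,\partial_0\bar G\,du}=O(\epsilon_s),\qquad\bar k=\int_0^1k(d)\,dd.$$

Both $1$ and $\bar G$ are annihilated by an operator $L=A_1+\tau(d,u)\partial_0$. For $m=1$, take $A_1=\partial_1$ and $\tau=-d$. For $m=2$, take $A_1=\partial_0^2$ and $\tau=-F''/F'$ evaluated at the index of $\bar G$. In both cases $\tau$ is strictly monotone in $d$. Thus
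$$\omega=\frac{\tau-\int\tau\,dd}{\int(\tau-\int\tau\,dd)^2\,dd}$$
has bounded derivatives, and $\int\omega L\,dd=\partial_0$. Put
$$n_d=k(d)\,\partial_0\chi+\bar k\,(\omega L)^*\chi.$$
Integration by parts gives
$$\int n_d\,dd=0,\qquad\int n_d\,du=0,\qquad\int(\nu_s+\Delta_s+n_d)\bar G\,du=\int\nu_sG\,du.$$
Moreover, $\|n_d\|_*\lesssim\epsilon_s$ and $|n_d|\lesssim\epsilon_sh^{-m}\nu_s$. So $\pi_s'=1+n_d/(\nu_s+\Delta_s)$ is a valid assignment density, and the observed laws agree through period $s$.

Let $p_y$ and $\bar p_y$ be the probabilities of outcome $y$ under $G$ and $\bar G$. Bayes' rule gives
$$\Delta_{s+1}=\frac{(\Delta_s+n_d)\bar p_y+\nu_s(\bar p_y-p_y)}{\int\nu_sp_y\,du}.$$
These probabilities are smooth and bounded away from zero, and $\nu_{s+1}\asymp\nu_s$. So (11) holds at $s+1$ for a sufficiently large fixed $C_0$.

The law of $U$ has not changed, so $ACRW_s$ has not changed for $s\ne t$. With $(a_0,a_1)=U+\theta^\circ$,
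$$ACRW_t'=\mathrm E[F(a_0+a_1+\delta)-F(a_0+\delta)].$$
If the ball is small, the derivative in $\delta$ is bounded away from zero. So $|ACRW_t'-ACRW_t|\gtrsim\delta$. Taking $t=T$ gives the claim about the time average. Q.E.D.

### B.5 Proof of Theorem 4

Fix one unit, one target period, and a nonrandom $b$ with $\delta=|b-\beta|\le2T^{-1/4}$. Put $u=U-\widehat U$. Lemma 1 gives $\|u\|_r\lesssim h+\delta$. Let $R_s$ be the polynomial after period $s$.

**Step 1: contraction.** For $\eta\in(0,1)$, define
$$\langle R,\bar R\rangle=\sum_{1\le|\kappa|\le K}\eta^{2|\kappa|}\kappa!\,R_\kappa\bar R_\kappa,\qquad|R|_\eta^2=\langle R,R\rangle.$$
This ignores the constant term, which does not affect the updates. With $\psi_s=\varphi_s-g(W_s,\widehat U,b)$, write (2) as $R\mapsto R+\gamma(Q_s^-+Q_s^0+Q_s^+)R$, where
$$Q_s^-R=\nabla R^\top J_s^\top\psi_s,\qquad Q_s^0R=-\nabla R^\top J_s^\top J_sv.$$
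The remaining operator $Q_s^+$ raises the degree, so $|Q_s^+R|_\eta\le C\eta|R|_\eta$.

Let $(\nabla R)_\kappa$ be the coefficient of $v^\kappa$ in $\nabla R$. Comparing coefficients gives
$$\langle R,Q_s^0R\rangle=-\sum_{|\kappa|<K}\eta^{2|\kappa|+2}\kappa!\,|J_s(\nabla R)_\kappa|^2\le0.$$
If $R$ is $\mathcal G_{s-\ell}$-measurable, the conditional mean of this quantity is at most $-c_0|R|_\eta^2$. Also $|\mathrm E[\psi_s\mid\mathcal F_s,U]|\lesssim|u|+\delta$. Expanding $\ell$ consecutive updates in powers of $\gamma$, and using the bounded conditional moments of $\psi_s$, gives
$$\mathrm E|R_{s+\ell}|_\eta^2\le(1-2c_0\gamma+C\eta\gamma+C_\eta\gamma^2)\,\mathrm E|R_s|_\eta^2+C_\eta\gamma\,\mathrm E\big[(|u|+\delta)|R_s|_\eta^2\big].$$
Choose $\eta$ and then $\gamma$ so that the first factor is at most $1-c_0\gamma$.

There are $O(\log T)$ updates, so $\mathrm E|R_s|_\eta^4$ is bounded by a power of $T$. The probability that $|u|+\delta>T^{-1/5}$ decays faster than any power of $T$. Splitting the last expectation on this event and iterating gives
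$$(\mathrm E|R_s|_\eta^2)^{1/2}\lesssim\rho^{s-s_0}\qquad(s_0\le s\le s_1),\tag{12}$$
where $\rho<1$ does not depend on $\Lambda$. The final step is included because $|G|$ is bounded by a constant times the preceding $|R|_\eta$. Choose $\Lambda$ so that $\rho^{\Lambda\log T}\le h^{m+2}$.

**Step 2: bias and variance.** Initially, $R(u)$ differs from $f(W_t,U,\beta)$ by $O(|u|^{K+1}+\delta)$.

Evaluate any update at $v=u$. Before truncation, and with $b$ replaced by $\beta$ in the residual, it has mean zero given $(\mathcal F_s,U)$. Truncation and the replacement cost $O(|R|_\eta(|u|^{K+1}+\delta))$. By (12) and Cauchy–Schwarz, these errors sum to $O(h^{m+2}+\delta)$.

The final polynomial has no terms of degrees $1,\dots,m-1$, so $|R(u)-R(0)|\lesssim|R|_\eta|u|^m$. For large $T$, either $(s_0,s_1)=(t,T)$ or $s_1-s_0\ge\Lambda\log T$. Therefore
$$|\mathrm ER(0)-ACRT_t|\lesssim\rho^{T-t}h^m+h^{m+2}+\delta.\tag{13}$$
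Each update changes $R(0)$ by $O(|R|_\eta|\psi_s|)$. Hence (12) also gives $\|R(0)\|\lesssim1$.

**Step 3: the common parameter.** In the procedure for $\beta$ there is no plug-in error, and $s_1-s_0\ge\Lambda\log T$. The same argument gives bias $O(h^{m+2})$ and bounded variance for each report.

By Lemma 1, the projection set contains $\beta$ except on an event whose probability decays faster than any power of $T$. When it contains $\beta$, projection does not increase the error and ensures $|\widehat\beta-\beta|\le2T^{-1/4}$. Thus $\|\widehat\beta-\beta\|\lesssim N^{-1/2}+h^{m+2}$.

Condition on $\widehat\beta$ and apply (13) to the other half of the sample. Clipping handles the exceptional event. We obtain
$$\|\widehat{ACRT}_t-ACRT_t\|\lesssim N^{-1/2}+\rho^{T-t}h^m+h^{m+2}.$$
Taking $t=T$, or averaging over $t$, gives the two upper bounds.

**Step 4: lower bounds.** Take uniform independent treatments, $\theta_t=a^\circ$, and $U$ uniform on a ball about zero. This structure is regular and belongs to the class. Theorem 2 gives the terms in $T$.

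For the term in $N$, note that $f(\cdot,a)$ is nonconstant for some $a$ near $a^\circ$. Otherwise $Lf$ would be a linear combination of the $c_j$. Take $U=0$ and $\theta_t=a$. Choose two dose densities, both at least $1/2$, under which $f(\cdot,a)$ has different means.

Let each unit draw all its treatments independently from one of these densities, choosing the first with probability $\alpha$. Assumption 2 holds for every $\alpha$. The values $\alpha=1/2$ and $\alpha=1/2+1/(4\sqrt N)$ give estimands that differ by order $N^{-1/2}$. The Kullback–Leibler divergence between the two sample laws is at most $1/4$. Le Cam's two-point inequality completes the proof. Q.E.D.
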